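\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\title{Sharp Bounds for Estimating the Smallest Rate of a Discretely Observed Fractional Iterated Ornstein--Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this work we find how accurately the smallest rate $\lambda_1$ of a FOU$(p)$ process can be estimated from $n$ observations, uniformly down to $\lambda_1=0$, where long range dependence may appear. The observation times are arbitrary and may depend on the values already seen. We assume that the multiplicities are known, that the other rates have total multiplicity $k\geq1$ and stay separated from $\lambda_1$ and from each other, and that the parameters lie in a compact set. Let $H$ be the Hurst parameter and
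\[
\gamma=\min\Big\{2k-2H,\ \frac{2k}{1+2H},\ 4\Big\}.
\]
We show that the local minimax rate for $\lambda_1^{\gamma/2}$ is $n^{-1/2}$ everywhere, and we attain it in three stages without knowing the other parameters. Thus a number of observations of order $\varepsilon^{-\gamma}$ is necessary and sufficient to distinguish $\lambda_1=0$ from $\lambda_1\geq\varepsilon$. For the test between long and short range dependence in a FOU$(2)$ with $H>1/2$, this order is $\varepsilon^{-(2-2H)}$. Lastly, we prove that choosing the times in advance, even at random, multiplies the minimax squared error for $\lambda_1^{\gamma/2}$ by a factor of exact order $\log n$, except when $\gamma=4$ or $(k,H)=(1,1/2)$, where the factor is bounded.
\end{abstract}

AMS: 62M10, 62C20, 62L05

\section{Introduction}

The FOU$(p)$ processes were introduced by Kalemkerian and Le\'on \cite{KL}, who applied the iterated operators of \cite{Arratia} to a fractional Brownian motion. They depend on a Hurst parameter $H$, a scale $\sigma$ and rates $\lambda_1<\dots<\lambda_q$. Much of their appeal comes from what happens when $\lambda_1$ is small. For $H>1/2$, a FOU$(\lambda_1,\lambda_2,\sigma,H)$ has short range dependence, but its limit as $\lambda_1\to0$ is the fractional Ornstein--Uhlenbeck process of \cite{Cheridito}, which has long range dependence. For this reason Kalemkerian \cite{K} proposes the family as a single model for both kinds of series, and Kalemkerian and Sosa \cite{KS} test for long range dependence by deciding whether $\lambda_1=0$.

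The estimation theory of \cite{K} does not reach this region. It proves that a discretized Whittle estimator is consistent when the rates lie in a compact subset of $\{0<\lambda_1<\dots<\lambda_q\}$. The data are $n$ equispaced observations in $[0,T]$, where $T=n^{1-\alpha}$ and $\alpha$ belongs to a subinterval of $(3/4,1)$ that depends on $H$. It is suggested there that random observation times might be needed to go further. The later paper \cite{K2} proves asymptotic normality when there is a single rate and $1/2<H<3/4$. For the fractional Ornstein--Uhlenbeck process, efficient estimation at a fixed parameter is treated in \cite{CT} for a continuous record and in \cite{TYZ} for a fixed step. To our knowledge, no lower bound has been published near $\lambda_1=0$ for $q\geq2$, even for equispaced samples.

In the present paper we ask how far the result of \cite{K} can be improved when $\lambda_1$ may approach zero and both the estimator and the observation times may be changed. We keep the multiplicities known and the other rates separated, as in \cite{K}. The answer is given by the exponent $\gamma$ of the abstract: the local minimax error for $\lambda_1$ is of order
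\begin{equation}\label{localrate}
n^{-1/2}\big(\lambda_1+n^{-1/\gamma}\big)^{1-\gamma/2}.
\end{equation}
For a FOU$(2)$ with $H>1/2$, one can detect a value of $\lambda_1$ of order $n^{-1/(2-2H)}$, which is far below $1/n$. For a FOU$(p)$ with distinct rates and $p\geq3+4H$, no procedure detects values of smaller order than $n^{-1/4}$. We also determine when (\ref{localrate}) can be attained with times chosen in advance.

The lower bounds use the leverage function (or Christoffel function) of the observation times. For deterministic times, this function is used in \cite{Infill} to bound the Fisher information under infill asymptotics. We show that the same inequality holds, with a factor $2$, for times chosen sequentially. Bounds on the leverage function of sparse exponential sums are known for uniform, Gaussian and Laplace weights; see \cite{EMM} and its references. Our weight may have a zero or a pole at the origin, and we need a bound that depends on each gap between the times. This bound and an inequality that limits the total information of a fixed design over all scales are the main technical steps.

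In Section 2, we define the model and the sampling designs. In Section 3, we state the lower bound, construct an estimator that attains it, and treat the designs chosen in advance. In Section 4, we draw the consequences for the choice of $T$. Sections 5 and 6 contain some remarks and the conclusions. The proofs are in Section 7.

\section{Definitions and properties}

A FOU$(p)$ process is obtained by applying to $\sigma B_H$ the operators
$T_{\lambda_j}(y)(t)=\int_{-\infty}^te^{-\lambda_j(t-u)}dy(u)$, each one $p_j$ times, where $p=p_1+\dots+p_q$. We only need its spectral density (see \cite{KL,K}), which we take as the definition for every $H\in(0,1)$.

\begin{definition}
A FOU$\big(\lambda_1^{(p_1)},\dots,\lambda_q^{(p_q)},\sigma,H\big)$ process is a continuous, centred, stationary Gaussian process $\{X_t\}_{t\in\R}$ with $\E(X_0X_t)=\int_\R e^{itx}f(x)dx$, where
\begin{equation}\label{spectral}
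f(x)=\frac{\sigma^2\Gamma(2H+1)\sin(H\pi)}{2\pi\,|x|^{1+2H}}\prod_{j=1}^q\Big(\frac{x^2}{\lambda_j^2+x^2}\Big)^{p_j}.
\end{equation}
\end{definition}

We allow $\lambda_1=0$. In that case the first factor disappears and the process is a FOU$(p-p_1)$.

\begin{notation}
Throughout, $q\geq2$ and $p_1,\dots,p_q$ are known, and $k=p-p_1$. We write $\lambda=\lambda_1\in[0,1]$ and $\nu=(\lambda_2,\dots,\lambda_q,\sigma,H)\in\N$, where $\N$ is a compact convex subset of
\[
\{1<\lambda_2<\dots<\lambda_q,\ \sigma>0,\ 0<H<1\},
\]
possibly a single point. The density (\ref{spectral}) is denoted by $f_{\lambda,\nu}$, or by $f_\lambda$ when $\nu$ is fixed. We put
\[
s=2k-1-2H,\qquad \gamma_0=\min\Big\{2k-2H,\frac{2k}{1+2H}\Big\},\qquad \gamma=\gamma(H)=\min\{\gamma_0,4\}.
\]
The letters $c,C$ denote positive constants that depend only on the multiplicities and on $\nu$ (on $\N$, in statements that are uniform in $\nu$). We write $A\asymp B$ when $cB\leq A\leq CB$.
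\end{notation}

The value $1$ that separates $\lambda_1$ from $\lambda_2$ only fixes the unit of time. Observe that $s>-1$, and that
\begin{equation}\label{gamma0}
\gamma_0=1+s\ \text{ if } s\leq0,\qquad \gamma_0=1+\frac{s}{1+2H}\ \text{ if } s\geq0.
\end{equation}
From (\ref{spectral}) we have, uniformly on $[0,1]\times\N$,
\begin{equation}\label{shape}
f_0(x)\asymp\min\{|x|^s,|x|^{-1-2H}\},\qquad f_\lambda(x)=f_0(x)\Big(\frac{x^2}{\lambda^2+x^2}\Big)^{p_1}.
\end{equation}

\begin{remark}
We have $s<0$ exactly when $k=1$ and $H>1/2$. This is the case in which the process with $\lambda=0$ has long range dependence.
\end{remark}

\begin{remark}\label{concave}
For $x>0$, $\log f_\lambda(x)$ is a concave function of $\log x$, with slope between $-3$ and $2p$. Also, $f_\lambda(x)\asymp|x|^{-1-2H}$ for $|x|\geq1$.
\end{remark}

\begin{definition}
A \emph{sequential design} of size $n$ consists of distinct times $t_1,\dots,t_n\in\R$, where each $t_j$ is a measurable function of $(\zeta,X_{t_1},\dots,X_{t_{j-1}})$. Here $\zeta$ is a random element, independent of $X$, whose law does not depend on the parameters. The design is \emph{fixed} if the times depend only on $\zeta$. We denote by $\PP_\lambda$ the law of $(\zeta,X_{t_1},\dots,X_{t_n})$. An estimator $\widehat\lambda$ is a measurable function of these data with values in $[0,1]$.
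\end{definition}

Equispaced samples, with any step, and samples at Poisson or renewal times are fixed designs. We write $d(\PP,\PP')$ for the Hellinger distance, that is, the $L^2$ distance between the square roots of the densities. It is an upper bound for the total variation distance.

\section{Estimation of the smallest rate}

\subsection{A lower bound for every design}

In the first theorem the estimator and the design may use the value of $\nu$. The bound therefore also holds when $\nu$ is unknown.

\begin{theorem}\label{lower}
Fix $\nu$. For every $n\geq1$, every sequential design of size $n$ and all $\lambda,\lambda'\in[0,1]$,
\begin{equation}\label{hellinger}
d(\PP_\lambda,\PP_{\lambda'})\leq C\sqrt n\,\big|\lambda^{\gamma/2}-\lambda'^{\,\gamma/2}\big|.
\end{equation}
Consequently, for every estimator $\widehat\lambda$ and every $\lambda'\in[0,1]$, there is a $\lambda\in[0,1]$ with $|\lambda^{\gamma/2}-\lambda'^{\,\gamma/2}|\leq n^{-1/2}$ such that
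\[
\PP_\lambda\Big(\big|\widehat\lambda^{\gamma/2}-\lambda^{\gamma/2}\big|\geq c\,n^{-1/2}\Big)\geq\frac14.
\]
\end{theorem}

\subsection{An estimator that attains the bound}

As in \cite{Istas,K}, we use quadratic variations associated to a filter. Our filters select the frequencies of a given order $a$.

\begin{definition}\label{filter}
Given $a\in(0,1]$ and integers $m,M\geq1$, put $\Delta=1/(am)$ and define the coefficients $\phi_l$, $0\leq l<(k+2)m$, by
\[
\Phi(x)=\big(1-e^{ix/a}\big)\Big(\frac1m\sum_{l=0}^{m-1}e^{il\Delta x}\Big)^{k+1}=\sum_l\phi_le^{il\Delta x}.
\]
The associated quadratic variation, and its expectation when $\lambda^2=z$, are
\[
V_{a,m,M}=\frac1M\sum_{r=1}^M\Big(\sum_l\phi_lX_{(rm+l)\Delta}\Big)^2,\qquad
v_{a,m}(z,\nu)=\int_\R|\Phi(x)|^2f_{\sqrt z,\nu}(x)\,dx.
\]
\end{definition}

The statistic $V_{a,m,M}$ uses only the first $(M+k+2)m$ positive multiples of $\Delta$. The function $v_{a,m}$ is continuous and strictly decreasing in $z$. For $n\geq3$ the procedure is as follows.

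\medskip
\noindent\textbf{Step 1.} From an equispaced sample with a constant step, compute the preliminary estimator $(\widetilde\lambda,\widetilde\nu)\in[0,1]\times\N$ of Lemma \ref{pilot}, which fits finitely many auto-covariances of the increments. Put $L=\lceil\log n\rceil$ and $\bar\gamma=\lceil L\gamma(\widetilde H)\rceil/L$. If $\bar\gamma=4$, return $\widehat\lambda=\widetilde\lambda$. Otherwise put
\[
a_j=2^{-j},\qquad m_j=2^{\lceil j\bar\gamma\rceil},\qquad N_j=na_j^{\bar\gamma},\qquad J=\max\{j:N_j\geq1\},
\]
and denote by $\widehat z_j(M)$ the minimizer of $|v_{a_j,m_j}(z,\widetilde\nu)-V_{a_j,m_j,M}|$ over $0\leq z\leq\min\{1,16a_j^2\}$.

\medskip
\noindent\textbf{Step 2.} Let $\widehat\jmath$ be the first $j\in\{0,\dots,J\}$ such that $\widehat z_j(\lceil N_j^{1/2}\rceil)\geq a_j^2$. If there is none, let $\widehat\jmath=J$.

\medskip
\noindent\textbf{Step 3.} Return $\widehat\lambda=\widehat z_{\widehat\jmath}\,(\lceil N_{\widehat\jmath}\rceil)^{1/2}$.

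\medskip
Steps 2 and 3 follow the usual plan of sequential estimation, which is to locate the parameter roughly and then spend the remaining observations there. The procedure uses at most $C_1n$ observations, for a constant $C_1$. We run it with $\lfloor n/C_1\rfloor$ in place of $n$, and add unused times, to obtain a design of size $n$.

\begin{theorem}\label{upper}
For every $n\geq1$ there are a sequential design of size $n$, with at most three stages, and an estimator $\widehat\lambda$, both depending only on $n$, $\N$ and the multiplicities, such that
\[
\E_{\lambda,\nu}\big(\widehat\lambda^{\gamma/2}-\lambda^{\gamma/2}\big)^2\leq\frac Cn\qquad\text{for all }(\lambda,\nu)\in[0,1]\times\N,
\]
where $\gamma$ is evaluated at the true $H$.
\end{theorem}

An error of order $n^{-1/2}$ in $\lambda^{\gamma/2}$ is an error of order (\ref{localrate}) in $\lambda$. So Theorems \ref{lower} and \ref{upper} give the local rate announced in the introduction. They also have the following consequences.

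\begin{corollary}\label{cor}
Fix $\nu$, and allow all sequential designs.
\begin{itemize}
\item[(A)] For $0<\varepsilon\leq1$, the least $n$ for which $\lambda=0$ can be tested against $\lambda\in[\varepsilon,1]$ with both error probabilities at most $1/4$ is of order $\varepsilon^{-\gamma}$.
\item[(B)] The infimum of $\sup_{\lambda\in[0,1]}\E_\lambda|\widehat\lambda-\lambda|$ over designs of size $n$ and estimators is of order $n^{-1/\max\{2,\gamma\}}$. In particular, it is of order $n^{-1/2}$ if and only if $k\leq1+2H$.
\end{itemize}
\end{corollary}

Table \ref{exponents} gives $\gamma$ for the values of $H$ used in the simulations of \cite{K}.

\begin{table}[ht]
\caption{The exponent $\gamma$ for a FOU$(p)$ with $p$ distinct rates ($k=p-1$).}\label{exponents}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$H$ & $p=2$ & $p=3$ & $p=4$ & $p=5$\\
\hline
$0.3$ & $5/4$ & $5/2$ & $15/4$ & $4$\\
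$0.5$ & $1$ & $2$ & $3$ & $4$\\
$0.7$ & $3/5$ & $5/3$ & $5/2$ & $10/3$\\
\hline
\end{tabular}
\end{table}

\subsection{Designs chosen in advance}

\begin{theorem}\label{fixed}
Fix $\nu$, and for $n\geq2$ let
\[
R_n=\inf\ \sup_{\lambda\in[0,1]}\E_\lambda\big(\widehat\lambda^{\gamma/2}-\lambda^{\gamma/2}\big)^2,
\]
where the infimum is taken over all fixed designs of size $n$ and all estimators.
\begin{itemize}
\item[(A)] If $\gamma=4$, or if $k=1$ and $H=1/2$, then $R_n\asymp1/n$.
\item[(B)] In every other case, $R_n\asymp(\log n)/n$.
\end{itemize}
Moreover, there are a fixed design of size $n$ and an estimator, not depending on $\nu$, whose risk is at most $C(\log n)/n$ on all of $[0,1]\times\N$.
\end{theorem}

\begin{remark}
Case (B) includes every model whose limit at $\lambda=0$ has long range dependence. The upper bounds use deterministic times and the lower bounds allow random ones. Thus random times that are independent of the process do not improve the order of $R_n$.
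\end{remark}

\section{The length of the observation interval}

So far the times were unrestricted. We now find how long the observation interval has to be in order to detect a small rate.

\begin{proposition}\label{horizon}
Fix $\nu$.
\begin{itemize}
\item[(A)] Suppose that all the times of a sequential design, of any size, lie in $[0,T]$, where $T\geq1$. Then
$d(\PP_0,\PP_\varepsilon)^2\leq C(\varepsilon T)^{\min\{\gamma,1\}}$ for $0<\varepsilon\leq1/T$.
\item[(B)] If $\gamma<4$ and $0<\varepsilon\leq1$, the test of Corollary \ref{cor}(A) can be carried out with one equispaced sample of size $n\asymp\varepsilon^{-\gamma}$ in an interval of length $T\asymp1/\varepsilon$.
\end{itemize}
\end{proposition}

The scale $1/T$ is familiar from moving averages with a root near the unit circle \cite{DD}. Here it shows that detecting rates of order $n^{-1/\gamma}$ requires $T\geq c\,n^{1/\gamma}$, and that $T\asymp n^{1/\gamma}$ is enough when $\gamma<4$.

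The conditions of \cite{K} impose $T=n^{1-\alpha}$ with $\alpha>3/4$. Under them, no test detects a rate of smaller order than $n^{-(1-\alpha)}$. Since $1-\alpha<1/4\leq1/\gamma$, those sampling schemes miss the optimal detection rate by a power of $n$, whatever estimator is used. In the case of long range dependence we have $\gamma<1$, so the step $T/n$ of an optimal equispaced sample must tend to infinity.

\section{Remarks}

\begin{enumerate}
\item The exponent has a simple interpretation. A rate $\lambda$ changes the spectral density by a constant factor at frequencies of order $\lambda$, where the density is of order $\lambda^s$. Sampling with step $\Delta$ adds an aliased spectrum of order $\min\{\Delta,\Delta^{1+2H}\}$. The two are comparable when $\Delta=\lambda^{\gamma_0-1}$, and covering an interval of length $1/\lambda$ with this step takes $\lambda^{-\gamma_0}$ observations. Alternatively, the relative change at frequencies of order one is $\lambda^2$, and detecting it takes $\lambda^{-4}$ observations. Theorem \ref{lower} says that no design improves on the cheaper of these two methods.
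\item The lower bound allows designs that go back in time. The estimator does not need this. The proof of Theorem \ref{upper} never uses the joint law of different stages, so each stage can be translated to start after the previous one.
\item All the statistics in the procedure are unchanged when a constant is added to $X$. Hence the upper bounds also hold when the mean is unknown.
\item Our results are sharp up to constants. We do not obtain limit distributions or optimal constants, and we do not treat the case in which several distinct rates tend to zero together.
\end{enumerate}

\section{Conclusions}

We have found the local minimax rate for the smallest rate of a FOU$(p)$ process over all sequential sampling designs, when the multiplicities are known and the other rates stay separated. It is governed by one exponent $\gamma$, which has three regimes according to the order of the process and the Hurst parameter. Three stages attain it with all the continuous parameters unknown. Times chosen in advance lose a factor of order $\log n$ in the minimax squared error for $\lambda^{\gamma/2}$, apart from two exceptional cases. In particular, we have obtained the order of the number of observations, and of the length of the interval, needed to distinguish a fractional Ornstein--Uhlenbeck process with long range dependence from its FOU$(2)$ approximations.

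\section{Proofs}

We write $|A|$ for the Lebesgue measure of a set, $\|\cdot\|$ for the norm of $L^2(\R)$, and $\widehat G(y)=\int e^{-ity}G(t)dt$. For $\lambda>0$, let $I(\lambda)$ be the Fisher information of the family $\PP_\lambda$, and let
\[
u(x)=\frac{\partial}{\partial\lambda}\log f_\lambda(x)=-\frac{2p_1\lambda}{\lambda^2+x^2}.
\]
Given a set $D$ of $n$ times, let $\mathcal E_D$ be the space of sums $g(x)=\sum_{t\in D}\beta_te^{itx}$ with complex coefficients. The \emph{leverage function} of $D$ is
\[
\tau_D(x)=f_\lambda(x)\sup_{0\neq g\in\mathcal E_D}\frac{|g(x)|^2}{\int|g|^2f_\lambda}=f_\lambda(x)\sum_{j=1}^n|e_j(x)|^2,
\]
where $(e_j)$ is any orthonormal basis of $\mathcal E_D$ in $L^2(f_\lambda)$. It is even and $\int\tau_D=n$. The proof of Theorem \ref{lower} rests on three lemmas.

\begin{lemma}\label{information}
For every sequential design and $0<\lambda\leq1$, with $D=\{t_1,\dots,t_n\}$,
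\[
I(\lambda)\leq\E_\lambda\int_\R u(x)^2\tau_D(x)\,dx.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{information}]
Let $\mathcal F_j$ be generated by $\zeta$ and the first $j$ observations. Since $t_j$ is $\mathcal F_{j-1}$-measurable, induction on $j$ shows that the conditional law of $X$ given $\mathcal F_j$ is given by the Gaussian regression formulas, as if the times were deterministic. Hence, given $\zeta$, the density of the observations at $y\in\R^n$ is the $N(0,K_\lambda)$ density at $y$. Here $K_\lambda$ is the covariance matrix at the times that the design selects when it observes $y$. It is invertible because $f_\lambda>0$ almost everywhere.

Let $e_1,\dots,e_n$ be obtained from $e^{it_1x},\dots,e^{it_nx}$ by the Gram--Schmidt procedure in $L^2(f_\lambda)$, with inner product $\langle\cdot,\cdot\rangle$. All the inner products below are real, because $f_\lambda$ and $u$ are even. Write $K_\lambda=\Lambda\Lambda^{\top}$ for the Cholesky factorization and $\xi=\Lambda^{-1}y$ for the standardized innovations. Then $e_j$ is $\mathcal F_{j-1}$-measurable, and $\xi_j$ is standard normal and independent of $\mathcal F_{j-1}$. The matrix $\Lambda^{-1}(\partial_\lambda K_\lambda)\Lambda^{-\top}$ has entries $\langle e_j,ue_l\rangle$. Put $W_j=\sum_{l\leq j}\xi_le_l$, which is a martingale in $L^2(f_\lambda)$. Differentiating the Gaussian density, we find that the score is
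\[
\sum_{j=1}^n\Big(\tfrac12\langle e_j,ue_j\rangle(\xi_j^2-1)+\langle e_j,uW_{j-1}\rangle\,\xi_j\Big).
\]
The terms are martingale differences, and they are square integrable since $u$ is bounded. Therefore
\[
I(\lambda)=\sum_j\E\Big(\tfrac12\langle e_j,ue_j\rangle^2+\langle e_j,uW_{j-1}\rangle^2\Big)\leq\sum_j\E\langle e_j,uW_j\rangle^2.
\]
Now $\langle e_j,uW_j\rangle=\E(\langle e_j,uW_n\rangle\mid\mathcal F_j)$. By Jensen's inequality, Bessel's inequality and the orthogonality of martingale increments,
\[
I(\lambda)\leq\E\sum_j\langle e_j,uW_n\rangle^2\leq\E\langle uW_n,uW_n\rangle=\E\sum_j\langle ue_j,ue_j\rangle=\E\int u^2\tau_D.\qedhere
\]
\end{proof}

\begin{lemma}\label{gaps}
Let $\delta_1,\dots,\delta_{n-1}$ be the lengths of the gaps between consecutive points of $D$, and let $\delta_n=+\infty$. Put $\bar f=\min\{f_\lambda,1\}$. For $\lambda\in[0,1]$ and $0<|x|\leq1$,
\[
\tau_D(x)\leq Cf_\lambda(x)\,S,\qquad\text{where}\quad S=\sum_{j=1}^n\min\Big\{\frac{\delta_j}{\bar f(x)},\ 1+\delta_j^{-2H}\Big\}.
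\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{gaps}]
Fix $x\in(0,1]$. Call a gap \emph{short} if $\delta_j/\bar f(x)\leq1+\delta_j^{-2H}$, and \emph{long} otherwise. The infinite gap is long. Let $E$ be the union of $D$ and the short gaps. It consists of $r$ compact intervals, possibly points, where $r$ is the number of long gaps. We have
\begin{equation}\label{S}
S=\frac{|E|}{\bar f(x)}+\sum_{\text{long}}\big(1+\delta_j^{-2H}\big)\geq|E|+r.
\end{equation}
Put $E_l=E+l\pi/x$ for $l=0,\dots,p$, and $F=E_0\cup\dots\cup E_p$.

\medskip
\noindent\emph{Reduction to an interpolation problem.}
Define $w(y)=\bar f(x)+|y|^{2p}$ for $|y|\leq1$ and $w(y)=|y|^{-1-2H}$ for $|y|>1$. By Remark \ref{concave}, $f_\lambda(y)\geq f_\lambda(x)|y/x|^{2p}$ for $0<|y|\leq x$, and $f_\lambda(y)\geq\min\{f_\lambda(x),f_\lambda(1)\}\geq c\bar f(x)$ for $x\leq|y|\leq1$. The same remark gives $f_\lambda(y)\geq c|y|^{2p}$ for $0<|y|\leq1$. Therefore
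\[
w(y)\min\{1,|y/x|\}^{2p}\leq Cf_\lambda(y)\qquad\text{for all }y\neq0.
\]
Given $g\in\mathcal E_D$, put $g_1(y)=2^{-p}(1-e^{i\pi y/x})^pg(y)$. Then $g_1$ is a finite sum of exponentials $e^{ity}$ with $t\in F$, it satisfies $g_1(x)=g(x)$, and $\int|g_1|^2w\leq C\int|g|^2f_\lambda$. If $G\in C_c^\infty(\R)$ and $G(t)=e^{itx}$ on $F$, Fourier inversion gives $g_1(x)=\frac1{2\pi}\int g_1\widehat G$. By the Cauchy--Schwarz inequality, it is enough to construct such a $G$ with
\begin{equation}\label{goal}
\int_\R|\widehat G|^2/w\leq CS.
\end{equation}

\noindent\emph{A partition.}
Take a smooth $\chi$ that equals $1$ on $F$, vanishes at distance at least $1$ from $F$, and satisfies $|\chi|+|\chi'|+|\chi''|\leq C$. Put $G_0(t)=\chi(t)e^{itx}$. Let $U$ be the union of the intervals $[l,l+1]$, $l\in\mathbb Z$, that meet the support of $\chi$. By (\ref{S}), $|U|\leq C(|E|+r)\leq CS$.

Start from these unit intervals, and bisect an interval whenever it contains a long gap of one of the sets $E_l$. This ends after finitely many steps, and gives a family $\mathcal Q$ of closed intervals with disjoint interiors that cover $U$. A given gap of length $\delta$ lies in at most one dyadic interval of each length, and that length is at least $\delta$. Every $Q\in\mathcal Q$ is a unit interval or a half of a bisected interval. Summing geometric series, we get
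\begin{equation}\label{packing}
\sum_{Q\in\mathcal Q}|Q|^{-2H}\leq|U|+C\sum_{\text{long}}\delta_j^{-2H}\leq CS.
\end{equation}

Each $Q\in\mathcal Q$ meets at most one component of each $E_l$, so $Q\setminus F$ consists of at most $p+2$ intervals. Call $Q$ \emph{crowded} if $|Q\cap F|\geq|Q|/2$. The crowded intervals have total length at most $2(p+1)|E|$. Any other $Q$ contains an open interval $Q'$ of length $|Q|/(2p+4)$ that is disjoint from $F$.

\medskip
\noindent\emph{Construction of $G$.}
For each $Q$ that is not crowded, choose $b_Q\in C_c^\infty(Q')$ with the same moments of orders $0,\dots,p-1$ as $G_0\mathbf 1_Q$, and with
\[
|b_Q|\leq C,\qquad|b_Q''|\leq C|Q|^{-2}.
\]
To do so, map $Q'$ affinely onto $(0,1)$. In the new variable the required moments are bounded, and we use a fixed family in $C_c^\infty(0,1)$ that is dual to $1,t,\dots,t^{p-1}$. Put $b=\sum b_Q$ and $G=G_0-b$. Then $G(t)=e^{itx}$ on $F$.

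\medskip
\noindent\emph{Low frequencies.}
Write $G=G_1+G_2$, where $G_1$ is the restriction of $G$ to the crowded intervals. Then $\|G_1\|^2\leq C|E|$. If $Q$ is not crowded, $G\mathbf 1_Q$ has $p$ vanishing moments. Its $p$-fold primitive is therefore supported in $Q$, and it is bounded by $C$ since $|Q|\leq1$. Adding these primitives and applying Plancherel's theorem, we get $\int|\widehat G_2|^2|y|^{-2p}dy\leq C|U|$. Hence
\[
\int_{|y|\leq1}|\widehat G|^2/w\leq C\frac{|E|}{\bar f(x)}+C|U|\leq CS.
\]

\noindent\emph{High frequencies.}
First, $\int_{|y|>1}|\widehat G_0|^2|y|^{1+2H}dy\leq C\|G_0''\|^2\leq C|U|$. Next, for $R\geq1$, split $b$ into the terms with $|Q|\leq1/R$ and the others. Apply Plancherel's theorem to the first part and to the second derivative of the second part. Since the supports are disjoint,
\[
\int_{R<|y|\leq2R}|\widehat b|^2\leq C\sum_Q\min\big\{|Q|,\ R^{-4}|Q|^{-3}\big\}.
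\]
Multiply by $R^{1+2H}$ and sum over $R=1,2,4,\dots$. As $0<1+2H<4$, the result is at most $C\sum_Q|Q|^{-2H}$. Together with (\ref{packing}), this proves (\ref{goal}).
\end{proof}

\begin{lemma}\label{pointwise}
For every sequential design of size $n$ and $0<\lambda\leq1$, we have $I(\lambda)\leq Cn\lambda^{\gamma-2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pointwise}]
We have $|u(x)|\leq C\lambda$ for $|x|\geq1$, and $\int\tau_D=n$. So Lemma \ref{information} gives
\begin{equation}\label{split}
I(\lambda)\leq Cn\lambda^2+C\,\E_\lambda\int_0^1\frac{\lambda^2}{(\lambda^2+x^2)^2}\,\tau_D(x)\,dx.
\end{equation}
The first term is at most $Cn\lambda^{\gamma-2}$, because $\gamma\leq4$.

Suppose that $s\leq0$. Distinguishing $\delta_j\leq1$ from $\delta_j>1$, we see that each of the $n$ terms of $f_\lambda(x)S$ is at most $2\max\{f_\lambda(x),1\}\leq Cx^s$. By Lemma \ref{gaps}, the integral in (\ref{split}) is at most $Cn\lambda^{s-1}=Cn\lambda^{\gamma-2}$.

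Suppose now that $s>0$. On $(0,1]$ we have $f_\lambda(x)\leq Cx^s$ and $f_\lambda/\bar f\leq C$. Put $x_j=\min\{\delta_j,1\}^{(1+2H)/s}$, so that $\min\{\delta_j,1\}=x_j^{\gamma_0-1}$ by (\ref{gamma0}). Lemma \ref{gaps} gives
\begin{equation}\label{taustar}
\tau_D(x)\leq C\tau_D^*(x),\qquad\text{where}\quad\tau_D^*(x)=\sum_{j=1}^nx_j^{\gamma_0-1}\min\{1,(x/x_j)^s\}.
\end{equation}
Since $1<\gamma_0<1+s$, a change of variables in each term yields
\begin{equation}\label{budget}
\int_0^1x^{-\gamma_0}\tau_D^*(x)\,dx\leq n\int_0^\infty y^{-\gamma_0}\min\{1,y^s\}\,dy=Cn.
\end{equation}
For $0<x\leq1$ we have $\lambda^2x^{\gamma_0}(\lambda^2+x^2)^{-2}\leq\lambda^2x^{\gamma}(\lambda^2+x^2)^{-2}\leq\lambda^{\gamma-2}$. The result follows from (\ref{split}), (\ref{taustar}) and (\ref{budget}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The density described in Lemma \ref{information} is positive, continuous in $\lambda\in[0,1]$, and continuously differentiable for $\lambda>0$. Integrating the derivative of its square root and using Minkowski's inequality, we get for $0<\lambda<\lambda'$
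\begin{equation}\label{length}
d(\PP_\lambda,\PP_{\lambda'})\leq\frac12\int_\lambda^{\lambda'}\sqrt{I(y)}\,dy.
\end{equation}
Now Lemma \ref{pointwise} gives (\ref{hellinger}), and Fatou's lemma extends it to $\lambda=0$.

For the second claim we use Le Cam's two-point argument \cite{Tsybakov}. Let $c_1\leq1/2$ be small, and choose $\lambda''\in[0,1]$ with $|\lambda''^{\,\gamma/2}-\lambda'^{\,\gamma/2}|=c_1n^{-1/2}$. By (\ref{hellinger}), the two laws are at total variation distance at most $1/2$. The two events $\{|\widehat\lambda^{\gamma/2}-\lambda^{\gamma/2}|<c_1n^{-1/2}/2\}$, for $\lambda\in\{\lambda',\lambda''\}$, are disjoint. So one of them has probability at most $3/4$ under the corresponding $\PP_\lambda$.
\end{proof}

We turn to Theorem \ref{upper}. Until the end of its proof, the constants are uniform on $[0,1]\times\N$, and $\|\cdot\|_6$ denotes the $L^6$ norm of a random variable. If $(Z_r)$ is a centred stationary Gaussian sequence whose spectral density is at most $B$, then
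\begin{equation}\label{chisq}
\Big\|\frac1M\sum_{r=1}^MZ_r^2-\E Z_1^2\Big\|_6\leq CBM^{-1/2}.
\end{equation}
Indeed, this variable has the law of $M^{-1}\sum_r\mu_r(\xi_r^2-1)$, where the $\xi_r$ are independent standard normal variables and the $\mu_r\in[0,2\pi B]$ are the eigenvalues of the covariance matrix. Then (\ref{chisq}) follows from the Marcinkiewicz--Zygmund inequality.

\begin{lemma}\label{pilot}
There are a step $\Delta_0$, independent of $n$, and an estimator $(\widetilde\lambda,\widetilde\nu)\in[0,1]\times\N$ that uses at most the first $Cn$ positive multiples of $\Delta_0$, such that
\[
\big\|\,|\widetilde\lambda^2-\lambda^2|+|\widetilde\nu-\nu|\,\big\|_6\leq Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pilot}]
Put $\theta=(\lambda^2,\nu)$, which ranges over the compact convex set $\Theta=[0,1]\times\N$. The process $Y_t=X_{t+1}-X_t$ has auto-covariance
\[
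r_\theta(t)=\int e^{itx}|1-e^{ix}|^2f_\theta(x)\,dx.
\]
We have $|1-e^{ix}|^2|\nabla_\theta f_\theta(x)|\leq C(1+|\log|x||)f_{0,\nu}(x)$, and by (\ref{shape}) this has an integrable majorant that does not depend on $\theta$. So $\nabla_\theta r_\theta(t)$ exists and is continuous in $(\theta,t)$, including at $\lambda=0$.

Consider the compact set of triples $(\theta,\theta',e)$ with $\theta,\theta'\in\Theta$, $|e|=1$ and $\theta'-\theta=|\theta'-\theta|e$. On it define the continuous functions
\[
\Psi_t=\int_0^1e\cdot\nabla r_{\theta+y(\theta'-\theta)}(t)\,dy,\qquad\text{so that}\quad r_{\theta'}(t)-r_\theta(t)=|\theta'-\theta|\,\Psi_t.
\]
Suppose that at some triple $\Psi_t=0$ for every dyadic rational $t\geq0$, and hence for every $t$. If $\theta\neq\theta'$, then $f_\theta=f_{\theta'}$. This is impossible, since the behaviour of (\ref{spectral}) at infinity determines $H$ and $\sigma$, and the remaining factor determines the ordered rates. If $\theta=\theta'$, then $e\cdot\nabla_\theta\log f_\theta=0$ identically. This is also impossible, since the functions $\log|x|$, $1$ and $(\lambda_j^2+x^2)^{-1}$, $1\leq j\leq q$, are linearly independent. By compactness, there is a finite set $\mathcal T$ of nonnegative dyadic rationals such that
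\begin{equation}\label{inverse}
\max_{t\in\mathcal T}|r_\theta(t)-r_{\theta'}(t)|\geq c|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}

Choose $\Delta_0$ so that $1$ and the elements of $\mathcal T$ are multiples of it, and put $\widehat r(t)=n^{-1}\sum_{l=1}^nY_{l\Delta_0}Y_{l\Delta_0+t}$. The spectral density of $Y$ is at most $C\min\{1,|x|^{-1-2H}\}$, so the sequences $Y_{l\Delta_0}\pm Y_{l\Delta_0+t}$ have uniformly bounded spectral densities. By polarization and (\ref{chisq}), $\|\widehat r(t)-r_\theta(t)\|_6\leq Cn^{-1/2}$. In view of (\ref{inverse}), a measurable minimizer of $\max_{t\in\mathcal T}|\widehat r(t)-r_\theta(t)|$ over $\Theta$ has the required property.
\end{proof}

\begin{lemma}\label{variation}
In Definition \ref{filter}, suppose that $m\geq c_0a^{-\gamma_0}$. Then, with constants that also depend on $c_0$,
\begin{itemize}
\item[(i)] $\|V_{a,m,M}-v_{a,m}(\lambda^2,\nu)\|_6\leq Ca^{1+s}M^{-1/2}$ for all $\lambda\in[0,1]$;
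\item[(ii)] $-\partial_zv_{a,m}(z,\nu)\geq c\,a^{s-1}$ for $0<z\leq\min\{1,16a^2\}$;
\item[(iii)] $|\nabla_\nu v_{a,m}(z,\nu)|\leq Ca^{1+s}\log(2/a)$ for all $z\in[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{variation}]
(i) The sequence $Z_r=\sum_l\phi_lX_{(rm+l)\Delta}$ has spectral density
\[
\omega\mapsto a\sum_{x\in a\omega+2\pi a\mathbb Z}|\Phi(x)|^2f_\lambda(x).
\]
The function $\Phi$ has period $2\pi/\Delta$, and $|\Phi(x)|\leq C\min\{|x/a|,|x/a|^{-k-1}\}$ for $|x|\leq\pi/\Delta$. Since $f_\lambda(x)\leq C|x|^s$ and $-1<s<2k$, on this central period we have $|\Phi|^2f_\lambda\leq Ca^s/(1+|x/a|^2)$. Its contribution to the sum is at most $Ca^s$.

On the period centred at $2\pi l/\Delta$, $l\neq0$, the sum of $|\Phi|^2$ is at most $C$, and $f_\lambda\leq Cf^*(|l|\pi/\Delta)$, where $f^*(x)=\min\{x^{\min\{s,0\}},x^{-1-2H}\}$. This function is nonincreasing and integrable on $(0,\infty)$, so
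\[
\sum_{l\geq1}f^*(l\pi/\Delta)\leq C\min\{\Delta,\Delta^{1+2H}\}\leq Ca^s.
\]
The last inequality uses $\Delta\leq a^{\gamma_0-1}/c_0$ and (\ref{gamma0}). Thus the spectral density of $(Z_r)$ is at most $Ca^{1+s}$, and (i) follows from (\ref{chisq}). We also obtain $v_{a,m}\leq Ca^{1+s}$.

(ii) We have $-\partial_zv_{a,m}=p_1\int|\Phi|^2f_{\sqrt z}\,(z+x^2)^{-1}dx$. For $x\in[a,2a]$ and $z\leq16a^2$, we have $|\Phi(x)|\geq2\sin(1/2)(\sin1)^{k+1}$ and $f_{\sqrt z}(x)(z+x^2)^{-1}\geq c\,a^{s-2}$.

(iii) We have $|\nabla_\nu f|\leq C(1+|\log|x||)f$. For $A\geq1$, the region $(a/2)^A\leq|x|\leq(2/a)^A$ contributes at most $CA\log(2/a)\,v_{a,m}$. By (\ref{shape}) and $|\Phi|\leq2$, its complement contributes at most $Ca^{cA}$. Choose the constant $A$ so that $cA\geq2k>1+s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The loss is at most $1$, so we may assume that $n$ is large. Observe that $c\leq\bar\gamma\leq4$, $m_j\leq2n/N_j$ and $1\leq N_J\leq16$. Step 2 uses at most $\sum_{j\leq J}CN_j^{1/2}m_j\leq Cn\sum_{j\leq J}N_j^{-1/2}\leq Cn$ observations, because the $N_j$ form a geometric sequence. Steps 1 and 3 also use at most $Cn$. It remains to bound the expectation of
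\[
\ell=n\big(\widehat\lambda^{\gamma/2}-\lambda^{\gamma/2}\big)^2.
\]

Let $\Omega=\{|\widetilde\nu-\nu|\leq1/L\}$. By Lemma \ref{pilot}, $\E(\ell\,\mathbf 1_{\Omega^c})\leq Cn\,L^6n^{-3}\leq C$. On $\Omega$ we have $|\bar\gamma-\gamma|\leq C/L$, so $\bar\gamma$ takes a bounded number of values there. Fix one of them, and let $\Omega'$ be the part of $\Omega$ on which $\bar\gamma$ takes this value. It is enough to prove that $\E(\ell\,\mathbf 1_{\Omega'})\leq C$.

If $\bar\gamma=4$, then $4-C/L\leq\gamma\leq4$ and $|\widetilde\lambda^{\gamma/2}-\lambda^{\gamma/2}|\leq|\widetilde\lambda^2-\lambda^2|^{\gamma/4}$. Lemma \ref{pilot} gives $\E(\ell\,\mathbf 1_{\Omega'})\leq Cn^{1-\gamma/4}\leq C$.

Suppose that $\bar\gamma<4$. With this value fixed, each $V_{a_j,m_j,M}$ is a function of $X$ at deterministic times, so Lemma \ref{variation} can be applied without conditioning. On $\Omega'$, every $\nu'$ in the segment from $\nu$ to $\widetilde\nu$ satisfies $|\gamma_0(H')-\bar\gamma|+|s(H')-s|\leq C/L$. Since $a_j\geq n^{-C}$ for $j\leq J$, we have
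\[
a_j^{\gamma_0(H')}\asymp a_j^{\bar\gamma}\asymp a_j^\gamma,\qquad a_j^{s(H')}\asymp a_j^s.
\]
Thus the lemma holds along the segment, with uniform constants.

By (ii), the map that sends the value of $V_{a_j,m_j,M}$ to $\widehat z_j(M)$ is Lipschitz with constant $Ca_j^{1-s}$. By monotonicity, it sends $v_{a_j,m_j}(\lambda^2,\widetilde\nu)$ to $\min\{\lambda^2,16a_j^2\}$. From (i), (iii) and Lemma \ref{pilot} we obtain, for $M\leq2N_j$,
\begin{equation}\label{zhat}
\big\|\big(\widehat z_j(M)-\min\{\lambda^2,16a_j^2\}\big)\mathbf 1_{\Omega'}\big\|_6\leq Ca_j^2\Big(\frac1{\sqrt M}+\frac{\log(2/a_j)}{\sqrt n}\Big)\leq\frac{Ca_j^2}{\sqrt M}.
\end{equation}
In particular, the probability that $\Omega'$ occurs and the estimator of Step 2 at level $j$ has an error of at least $a_j^2/2$ is at most $CN_j^{-3/2}$.

Let $j_*$ be the first $j\leq J$ with $\lambda\geq2a_j$, or $j_*=J$ if there is none. Then $\lambda\leq4a_{j_*}$. We also always have $\widehat\lambda\leq4a_{\widehat\jmath}$. We distinguish three cases.
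\begin{itemize}
\item If $\widehat\jmath=j\leq j_*-3$, then $\lambda\leq a_j/2$, and Step 2 made such an error at level $j$. Here $\ell\leq CN_j$. The total contribution is at most $C\sum_{j\leq J}N_j^{-1/2}\leq C$.
\item If $\widehat\jmath>j_*$, then $j_*<J$, so $2a_{j_*}\leq\lambda\leq4a_{j_*}$, and Step 2 made such an error at level $j_*$. Here $\ell\leq CN_{j_*}$. The contribution is at most $CN_{j_*}^{-1/2}\leq C$.
\item Let $\widehat\jmath=j\in\{j_*-2,j_*-1,j_*\}$. If $j_*=J$, then $\ell\leq CN_J\leq C$. Otherwise $a_j/2\leq\lambda\leq4a_j$. Since $\gamma\leq4$, we have $|\widehat\lambda^{\gamma/2}-\lambda^{\gamma/2}|\leq\lambda^{\gamma/2-2}|\widehat\lambda^2-\lambda^2|$. By (\ref{zhat}) with $M=\lceil N_j\rceil$, each of these values of $j$ contributes at most $Cn\,a_j^{\gamma-4}a_j^4/N_j\leq C$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(A) Such a test forces $d(\PP_0,\PP_\varepsilon)\geq1/2$, so $n\geq c\,\varepsilon^{-\gamma}$ by (\ref{hellinger}). Conversely, by Theorem \ref{upper} and Markov's inequality, the test that rejects when $\widehat\lambda>\varepsilon/2$ has error probabilities at most $C/(n\varepsilon^\gamma)$.

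(B) Put $\vartheta=\lambda^{\gamma/2}$ and $\widehat\vartheta=\widehat\lambda^{\gamma/2}$. The two-point argument with $\vartheta\in\{0,c_1n^{-1/2}\}$ gives the lower bound $c\,n^{-1/\gamma}$, and with $\vartheta\in\{1,1-c_1n^{-1/2}\}$ it gives $c\,n^{-1/2}$. The upper bound follows from Theorem \ref{upper}, Jensen's inequality and $|\widehat\lambda-\lambda|\leq C|\widehat\vartheta-\vartheta|^{\min\{1,2/\gamma\}}$.
\end{proof}

Lemma \ref{pointwise} says that $\lambda^{2-\gamma}I(\lambda)\leq Cn$ at each scale. To prove Theorem \ref{fixed}, we show that a fixed design has to divide this amount among the scales.

\begin{lemma}\label{total}
Suppose that $s\neq0$ and $\gamma<4$. For every fixed design of size $n$,
\[
\int_0^1\lambda^{2-\gamma}I(\lambda)\,\frac{d\lambda}\lambda\leq Cn.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{total}]
The information is the average over $\zeta$ of the conditional information, so we may assume that $D$ is deterministic. Here $\gamma=\gamma_0$.

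If $s>0$, the function $\tau_D^*$ in (\ref{taustar}) does not depend on $\lambda$. Since $0<\gamma<4$, we have $\int_0^1\lambda^{3-\gamma}d\lambda<\infty$ and $\int_0^1\lambda^{3-\gamma}(\lambda^2+x^2)^{-2}d\lambda\leq Cx^{-\gamma}$. The claim follows by integrating (\ref{split}) and using (\ref{budget}).

Suppose from now on that $s<0$, and put $\rho=-s=1-\gamma\in(0,1)$. For a nonnegative quadratic form $B$ and a positive definite one $K$, write $\|B/K\|_{\rm HS}$ for the $\ell^2$ norm of the eigenvalues of $B$ relative to $K$. It satisfies the triangle inequality in $B$. By the min-max principle, it does not increase when $K$ increases.

\medskip
\noindent\emph{Reduction to $f_0$.}
Fix $\lambda\in(0,1]$ and put $\psi(x)=\lambda^2/(\lambda^2+x^2)$. For $g=\sum_{t\in D}\beta_te^{itx}$ with real coefficients and $\mu\in\{0,\lambda\}$, put $K_\mu(g)=\int|g|^2f_\mu$ and $B_\mu(g)=\int|g|^2\psi f_\mu$. The formula for the Fisher information of a Gaussian vector gives
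\[
\lambda\sqrt{I(\lambda)}=\sqrt2\,p_1\|B_\lambda/K_\lambda\|_{\rm HS}.
\]
Since $f_\lambda=(1-\psi)^{p_1}f_0$, we have $K_0\leq K_\lambda+p_1B_0$ and $B_\lambda\leq\min\{B_0,K_\lambda\}$. Hence
\begin{equation}\label{quotient}
\frac{B_\lambda(g)}{K_\lambda(g)}\leq(1+p_1)\frac{B_0(g)}{K_0(g)}.
\end{equation}

Associate to $g$ the function $h(y)=\sum_{t\in D}\beta_t(1-|y-t|)_+$. This map is linear and injective, and $h\in L^2(U)$, where $U=D+[-1,1]$ and $|U|\leq2n$. Let $h_0$ be the part of $h$ with frequencies $|x|>1$, and for $l\geq1$ let $h_l$ be the part with $2^{-l}<|x|\leq2^{1-l}$. Put $\omega_l=2^{l\rho}\|h_l\|^2$. The Fourier transform of $(1-|y|)_+$ is bounded below on $[-1,1]$ and is at most $\min\{1,4x^{-2}\}$. So (\ref{shape}) gives
\begin{equation}\label{bands}
\sum_{l\geq0}\omega_l\leq CK_0(g),\qquad B_0(g)\leq\lambda^2K_0(g)+C\sum_{l\geq1}\min\{1,\lambda2^l\}^2\omega_l.
\end{equation}

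\noindent\emph{Comparison with dyadic averages.}
Let $\Pi_0$ be the identity, and for $j\geq1$ let $\Pi_j$ average a function over each dyadic interval $Q$ of length $2^j$. Put $A_j(h)=2^{j\rho}\|\Pi_jh\|^2$ and $A=\sum_{j\geq0}A_j$. For $j\geq1$,
\[
A_j(h)=2^{-j\gamma}\sum_{|Q|=2^j}\Big(\int_Qh\Big)^2.
\]
These forms have finite rank on $L^2(U)$, and $A^{1/2}$ is an equivalent norm on that space. We claim that
\begin{equation}\label{haar}
A(h)\leq C\sum_{l\geq0}\omega_l,\qquad\omega_l\leq C\sum_{j=0}^l2^{j-l}A_j(h)\quad(l\geq1).
\end{equation}

Let $j>l$. If $v=\Pi_jv$ and $0\leq t\leq2^j$, then $\|v(\cdot+t)-v\|^2\leq4t2^{-j}\|v\|^2$. Averaging over $0\leq t\leq2^l$, we get $\int_{|x|>2^{-l}}|\widehat v|^2\leq C2^{l-j}\|v\|^2$. By duality, $\|\Pi_jh_l\|\leq C2^{(l-j)/2}\|h_l\|$. For $j\leq l$ we use $\|\Pi_jh_l\|\leq\|h_l\|$. Thus
\[
A_j(h)^{1/2}\leq C\sum_l2^{(j-l)\rho/2}\min\{1,2^{(l-j)/2}\}\,\omega_l^{1/2}.
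\]
Since $0<\rho<1$, Young's convolution inequality gives the first part of (\ref{haar}).

For the second part, write $h=\Pi_lh+\sum_{j<l}(\Pi_0-\Pi_{j+1})\Pi_jh$ and take the inner product with $h_l$ in $L^2(\R)$. Poincar\'e's inequality gives $\|h_l-\Pi_{j+1}h_l\|\leq2^{j+1}\|h_l'\|\leq2^{j+2-l}\|h_l\|$. Therefore
\[
\omega_l^{1/2}\leq4\sum_{j\leq l}2^{(j-l)(1-\rho/2)}A_j(h)^{1/2},
\]
and the Cauchy--Schwarz inequality completes the proof of (\ref{haar}).

We have $\sum_{l\geq j}2^{j-l}\min\{1,\lambda2^l\}^2\leq C\min\{1,\lambda2^j\}$. Combining (\ref{quotient}), (\ref{bands}) and (\ref{haar}), and bounding the term $j=0$ by $C\lambda$, we obtain
\[
\frac{B_\lambda(g)}{K_\lambda(g)}\leq C\lambda+C\sum_{j\geq1}\min\{1,\lambda2^j\}\frac{A_j(h)}{A(h)}.
\]
Put $\eta_j=\|A_j/A\|_{\rm HS}$, computed on $L^2(U)$. By the min-max principle and the triangle inequality,
\begin{equation}\label{eta}
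\lambda\sqrt{I(\lambda)}\leq C\lambda\sqrt n+C\sum_{j\geq1}\min\{1,\lambda2^j\}\,\eta_j.
\end{equation}

\noindent\emph{A telescoping sum.}
For a dyadic interval $Q$ of length $2^j$, $j\geq1$, define
\[
\kappa_Q=\sup_{0\neq h\in L^2(U\cap Q)}\frac{(\int h)^2}{(A_0+\dots+A_j)(h)},
\]
and define $\kappa_Q^-$ in the same way without the term $A_j$. Both are $0$ if $|U\cap Q|=0$. The forms $A_0,\dots,A_j$ are block diagonal with respect to the intervals of length $2^j$, and $A_j$ has rank at most one on each block. Replacing $A$ by the smaller form $A_0+\dots+A_j$, we get
\[
\eta_j^2\leq\sum_{|Q|=2^j}2^{-2j\gamma}\kappa_Q^2.
\]

The numbers $\kappa_Q$ obey the parallel and series laws for conductances on a tree. By the Cauchy--Schwarz inequality, $\kappa_Q^-=|U\cap Q|$ if $j=1$, and $\kappa_Q^-=\kappa_{Q'}+\kappa_{Q''}$ if $j\geq2$, where $Q',Q''$ are the halves of $Q$. If $|U\cap Q|>0$, normalizing $\int h=1$ gives $1/\kappa_Q=1/\kappa_Q^-+2^{-j\gamma}$. Hence
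\[
2^{-j\gamma}\kappa_Q^2\leq2^{-j\gamma}\kappa_Q\kappa_Q^-=\kappa_Q^--\kappa_Q.
\]
The sum of the right-hand side over all $Q$ telescopes, and so
\begin{equation}\label{telescope}
\sum_{j\geq1}2^{j\gamma}\eta_j^2\leq|U|\leq2n.
\end{equation}

Lastly, for $2^{-l-1}<\lambda\leq2^{-l}$, inequality (\ref{eta}) gives
\[
\lambda^{1-\gamma/2}\sqrt{I(\lambda)}\leq C2^{-l(1-\gamma/2)}\sqrt n+C\sum_{j\geq1}2^{(l-j)\gamma/2}\min\{1,2^{j-l}\}\,\big(2^{j\gamma/2}\eta_j\big).
\]
The kernel is summable in $l-j$, because $0<\gamma<1$. By Young's inequality and (\ref{telescope}), the sum over $l\geq0$ of the squares of the right-hand side is at most $Cn$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
We begin with the upper bounds. Whatever the data, Steps 2 and 3 use only times of the form $l2^r$, where $l,r$ are integers, $1\leq l\leq Cn$ and $|r|\leq C\log n$. If we observe all these times and those of Step 1, we have a deterministic design of size at most $Cn\log n$ from which $\widehat\lambda$ can be computed. By the proof of Theorem \ref{upper}, the risk is at most $C/n$ on $[0,1]\times\N$. This gives the bound $C(\log n)/n$ for designs of size $n$.

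In case (A), take $\N=\{\nu\}$. If $\gamma=4$, only Step 1 is performed. If $k=1$ and $H=1/2$, then $\bar\gamma=1$ and $m_j=2^j$, so Steps 2 and 3 use only integers in $[1,Cn]$. In both cases a deterministic design of size $Cn$ is enough. The lower bound in (A) is contained in Theorem \ref{lower}.

It remains to prove the lower bound in (B), where $s\neq0$ and $\gamma<4$. The Fisher information for $\vartheta=\lambda^{\gamma/2}$ is $I^*(\vartheta)=(2/\gamma)^2\lambda^{2-\gamma}I(\lambda)$. So Lemma \ref{total} gives $\int_0^1I^*(\vartheta)\,d\vartheta/\vartheta\leq Cn$. For an integer $N\geq2$ and $1\leq r<N$, let $d_r$ be the Hellinger distance between the laws with $\vartheta=r/N$ and $\vartheta=(r+1)/N$. By (\ref{length}) and the Cauchy--Schwarz inequality,
\[
\sum_{r=1}^{N-1}\frac{d_r^2}{r+1}\leq\sum_{r=1}^{N-1}\frac1{4N(r+1)}\int_{r/N}^{(r+1)/N}I^*(\vartheta)\,d\vartheta\leq\frac1{4N^2}\int_0^1I^*(\vartheta)\frac{d\vartheta}\vartheta\leq\frac{Cn}{N^2}.
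\]
Hence $\min_rd_r^2\leq Cn/(N^2\log N)$. Take $N=\lceil C_2\sqrt{n/\log n}\,\rceil$ with $C_2$ large. Then $d_r\leq1/2$ for some $r$. By the two-point argument, at one of these two values of $\vartheta$ the risk of any estimator is at least $1/(16N^2)\geq c(\log n)/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{horizon}]
(A) We first show that, for $D\subset[0,T]$ and $x\neq0$,
\begin{equation}\label{window}
\tau_D(x)\leq CT\,\frac{f_\lambda(x)}{f_\lambda(|x|+1/T)}.
\end{equation}
A bound of this kind at high frequencies appears in \cite{Infill}. We will use only the bounds on the slope in Remark \ref{concave}. They are invariant under a change of scale, so we may take $T=1$. They give
\[
\frac{f_\lambda(|x|+1)}{f_\lambda(y)}\leq C(1+|y-x|)^{2p+3}\max\{1,|y|^{-2p}\}.
\]

Fix $\chi\in C_c^\infty(-1,2)$ equal to $1$ on $[0,1]$, and put $G(t)=\chi(t)e^{itx}-b(t)$. Here $b\in C_c^\infty(2,3)$ is formed from a fixed dual family, as in Lemma \ref{gaps}, so that $G$ has $p$ vanishing moments. The moments of $\chi(t)e^{itx}$ decrease faster than any power of $|x|$. Hence $\widehat G$ and its first $p$ derivatives are bounded by $C(1+|y-x|)^{-p-3}$, and Taylor's formula at $0$ gives
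\[
|\widehat G(y)|\leq C(1+|y-x|)^{-p-3}\min\{1,|y|^p\}.
\]
Thus $\int|\widehat G|^2/f_\lambda\leq C/f_\lambda(|x|+1)$. Since $g(x)=\frac1{2\pi}\int g\widehat G$ for $g\in\mathcal E_D$, the Cauchy--Schwarz inequality proves (\ref{window}).

Now let $0<\lambda\leq1/T\leq1$ and $\gamma_1=\min\{\gamma,1\}=1+\min\{s,0\}$. By (\ref{window}), (\ref{shape}) and Remark \ref{concave}, we have $\tau_D(x)\leq CT$ for $|x|\geq1/T$, and $\tau_D(x)\leq CT|Tx|^{\gamma_1-1}$ for $|x|\leq1/T$. Lemma \ref{information} gives
\[
I(\lambda)\leq CT^4\lambda^2+CT^{\gamma_1}\lambda^{\gamma_1-2}\leq CT^{\gamma_1}\lambda^{\gamma_1-2}.
\]
We conclude by (\ref{length}) and Fatou's lemma.

(B) Apply Lemma \ref{variation} with $a=\varepsilon$ and $m=\lceil\varepsilon^{-\gamma}\rceil$. By (ii) and monotonicity, $v_{a,m}(0,\nu)-v_{a,m}(\lambda^2,\nu)\geq c\,\varepsilon^{1+s}$ for every $\lambda\in[\varepsilon,1]$. By (i), if $M$ is a large constant, the test that rejects when $V_{a,m,M}<v_{a,m}(0,\nu)-c\,\varepsilon^{1+s}/2$ has both error probabilities at most $1/4$. It can be computed from $n=(M+k+2)m$ equispaced observations in $[0,T]$, where $T=(M+k+2)/\varepsilon$.
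\end{proof}

\end{document}
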